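# Optimal Unbiased Risk Estimation for Distribution-Free Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk rewriting lets semi-supervised learning use unlabeled data without cluster or manifold assumptions. Hirose, Irobe and Kanamori (2026) found the least variance within a family of linear rewrites, given infinitely many unlabeled points and known loss covariances. In this paper, we treat all unbiased estimators, finite samples and unknown distributions. We compute the exact minimum variance, which can be smaller than the linear minimum by an arbitrarily large factor. Our main result shows that approaching this minimum is equivalent to a regression problem: every learner gives an unbiased estimator, and every unbiased estimator gives a learner. We then construct an exactly unbiased estimator that comes within $O(r/n^2)$ of the best variance in any $r$-dimensional space of rewrites, for every distribution. For a fixed number of classes, no unbiased estimator improves this order. Finally, we prove a generalization bound in which the best rewrite for each classifier is selected from the training data.

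## 1 Introduction

Labels are often the costly part of a dataset, and semi-supervised learning (SSL) tries to replace some of them with unlabeled inputs. Most methods assume that the input distribution says something about the labels, for example through clusters or manifolds (Chapelle et al., 2006). Their guarantees depend on that assumption.

**Unbiased Risk Estimators and Risk Rewriting.** Risk rewriting uses only the fact that the unlabeled distribution is a mixture of the class distributions. It underlies PU learning (du Plessis et al., 2014) and PNU learning (Sakai et al., 2017). Hirose et al. (2026) placed these methods in a multiclass family $S_{lin}$. Their Theorem 3 gives the minimum variance in this family, and their Theorem 10 bounds the excess risk in terms of the variance.

**Related Estimators in Statistics.** A rewritten risk is a control variate estimator, as are augmented weighting (Robins et al., 1994) and prediction-powered inference (Angelopoulos et al., 2023). The asymptotic theory is well developed. See Xu et al. (2025) for SSL with randomly sampled labels, and Qin (1999) for samples from a mixture and its components.

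Two finite-sample studies are closest to ours. Mani et al. (2026) compute the cost of estimating one coefficient for particular prediction-powered estimators. In an off-policy model, Mou et al. (2022) bound the error of two-stage estimators by the efficient variance plus a regression error. Their lower bounds hold up to constant factors, and they leave second-order lower bounds with an exact leading term to future work. Asymptotic bounds of that type are known in other models (Dalalyan et al., 2006).

**Limitations and Open Problems.** The minimum of Hirose et al. is taken over $k$ coefficients, with infinitely many unlabeled points, and its minimizer depends on unknown covariances. This leaves two questions. How small can the variance of an arbitrary unbiased estimator be? How close can one estimator come to this value when the distribution is unknown?

We obtain the following answers.

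- We find the minimum variance over all unbiased estimators at every sample size (Theorem 2). It can be arbitrarily smaller than the minimum over $S_{lin}$, even where PNU is optimal in $S_{lin}$ (Theorem 3).
- We give reductions in both directions between unbiased risk estimation and regression (Theorem 4). To our knowledge, the reduction from an arbitrary unbiased estimator to a learner is new.
- We give an unbiased estimator whose variance satisfies a distribution-free oracle inequality with leading constant one (Theorem 5). We prove matching lower bounds on the remainder (Theorem 6). In particular, the price of attaining the linear minimum without knowing the covariances is $\Theta(n^{-2})$.
- We give a data-driven generalization bound that replaces the best min-max variance of Hirose et al. by a max-min variance (Theorem 7).

## 2 Problem setting

Inputs lie in a Borel set $\mathcal X\subset\mathbb R^d$ and labels in $\{1,\dots,k\}$. The class priors $\theta_i>0$ are known, and the class densities $P=(p_1,\dots,p_k)$ are unknown. Put $p_0=p=\sum_i\theta_ip_i$, and let $\eta_i=\theta_ip_i/p$ be the class posteriors.

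We observe $k+1$ independent samples. For $s=0,\dots,k$, sample $s$ consists of i.i.d. points $x^s_1,\dots,x^s_{n_s}$ from $p_s$. Sample $0$ is the unlabeled one, and $n_0=n_U$ is finite. The index $i$ runs over $1,\dots,k$, while $s$ also takes the value $0$. We write $\mathbb E_s$ and $\operatorname{Var}_s$ for moments under $p_s$, and $\hat{\mathbb E}_s$ for the mean over sample $s$.

**Risk Definitions.** Fix a classifier $g$ and a loss $l$, and put $\ell_i(x)=l(g(x),i)$. The risk is $R=\sum_i\theta_i\mathbb E_i\ell_i$. Let $\mathcal P$ be the set of all $P$ with $\ell_1,\dots,\ell_k\in L^2(p)$. An *unbiased estimator* is any measurable function $T$ of the data that is integrable with $\mathbb E_PT=R$ for every $P\in\mathcal P$.

It is convenient to set $\theta_0=-1$ and $\ell_0=0$, so that $\sum_s\theta_sp_s=0$. We use the notation

$$
w_s=\frac{\theta_s^2}{n_s},\qquad W=\sum_sw_s,\qquad W_L=\sum_iw_i,\qquad n=\min_sn_s,
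$$

$$
\tau_s=\frac{|\theta_s|}{n_s},\qquad \tau=\max_s\tau_s,\qquad \tau_L=\max_i\tau_i .
$$

Then $W_L\le\tau_L$ and $W\le2\tau\le2/n$. Sampling is *proportional* if $n_i/\theta_i$ does not depend on $i$, in which case $W_L=\tau_L$.

Some results use the following condition.

**Assumption 1 (Bounded loss).** $0\le l\le1$.

### 2.1 Revisiting Linear Risk Rewriting

The estimator that Hirose et al. index by $\boldsymbol a\in\mathbb R^k$ can be written as

$$
\sum_i\theta_i\hat{\mathbb E}_i(\ell_i-h)+\hat{\mathbb E}_0h,\qquad h=\sum_i\Big(1-\frac{a_i}{\theta_i}\Big)\ell_i .
$$

Let $C_s$ be the covariance matrix of $(\ell_1,\dots,\ell_k)$ under $p_s$. Put $S=\sum_iw_iC_i$ and $\mathbf u=\sum_iw_iC_i\mathbf e_i$. The variance is a quadratic function of the coefficients, with minimum

$$
V_{lin}(P)=\sum_iw_i(C_i)_{ii}-\mathbf u^\top(S+C_0/n_U)^{+}\mathbf u ,
$$

where $+$ denotes the pseudoinverse. Their Theorem 3 is the limit $n_U\to\infty$ of this formula for invertible $S$.

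## 3 Proposed framework: Risk Rewrite with Arbitrary Functions

This section determines the least variance at a given $P$. The method is the usual influence-function calculation, which unbiasedness makes exact in finite samples. All proofs are in Appendix A.

### 3.1 Unbiased Estimators via Control Functions

For a function $h:\mathcal X\to\mathbb R$, define

$$
\hat R^h=\sum_s\theta_s\hat{\mathbb E}_s(\ell_s-h),\qquad
V_P(h)=\operatorname{Var}_P\hat R^h=\sum_sw_s\operatorname{Var}_s(\ell_s-h).
$$

The mean of $\hat R^h$ is $R$ whenever $h$ is integrable. We put $V_P(h)=\infty$ if $h\notin L^2(p)$. For a class $\mathcal H$, write $V_{\mathcal H}(P)=\inf_{h\in\mathcal H}V_P(h)$. The quadratic part of $V_P$ is the squared seminorm $\|f\|_P^2=\sum_sw_s\operatorname{Var}_sf$.

The variance is also a regression risk. Draw an index $I$ with $\Pr(I=s)=w_s/W$, and then draw $X\sim p_I$. We have

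$$
V_P(h)=W\min_{\mathbf c\in\mathbb R^{k+1}}\mathbb E\big(\ell_I(X)-c_I-h(X)\big)^2. \tag{1}
$$

### 3.2 Characterization of All Unbiased Estimators

**Theorem 1 (Decomposition).** Let $T$ be unbiased, and let $P\in\mathcal P$ satisfy $\operatorname{Var}_PT<\infty$. There is an $h\in L^2(p)$, depending on $T$ and $P$, such that $D=T-\hat R^h$ is uncorrelated with every statistic $\sum_s\hat{\mathbb E}_sf_s$ with $f_s\in L^2(p_s)$. In particular,

$$
\operatorname{Var}_PT=V_P(h)+\operatorname{Var}_PD .
$$

No linear independence condition is needed, so symmetric losses require no separate treatment.

### 3.3 Minimum variance calculation

Let $q=\sum_sw_sp_s$ and $\boldsymbol\ell=(\ell_0,\dots,\ell_k)^\top$. On the set where $q>0$, define

$$
\pi_s=\frac{w_sp_s}{q},\qquad \Sigma=\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\top .
$$

Put $G=\int\Sigma\,q\,dx$ and $\mathbf v=\int\Sigma\boldsymbol\ell\,q\,dx$.

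**Theorem 2 (Minimum variance).** For every $P\in\mathcal P$ and all sample sizes,

$$
V^*(P):=\min_{T\text{ unbiased}}\operatorname{Var}_PT=\int\boldsymbol\ell^\top\Sigma\boldsymbol\ell\;q\,dx-\mathbf v^\top G^+\mathbf v .
$$

The minimum is attained by $\hat R^{h^*}$, where $h^*=\boldsymbol\pi^\top(\boldsymbol\ell-G^+\mathbf v)$ on $\{q>0\}$ and $h^*=0$ elsewhere. Moreover,

$$
V_P(h)=V^*(P)+\|h-h^*\|_P^2\qquad\text{for all }h\in L^2(p). \tag{2}
$$

Hence $V^*(P)<V_{lin}(P)$ unless $h^*$ agrees $p$-almost everywhere with a constant plus a linear combination of the losses. The optimal weights $\pi_s(x)$ vary with the input. They resemble the weights used in multiple importance sampling with control variates (Owen and Zhou, 2000).

### 3.4 Comparison with Linear Rewriting and PNU Learning

**Theorem 3 (Variance reduction).** Under Assumption 1, let $e^*$ be the Bayes misclassification probability. For every classifier $g$,

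$$
V^*(P)\le\tau_Le^*+\frac1{4n_U}.
$$

Next, take the binary 0-1 loss with $\theta_1=\theta_2$ and $n_1=n_2$. Suppose the classes have disjoint supports and $g$ errs with the same probability $e\in(0,1)$ on each. Then $V_{lin}(P)$ equals the supervised variance, whereas

$$
V^*(P)\le\frac{2n_1}{n_U}\,V_{lin}(P).
$$

Theorem 9 of Hirose et al. shows that PNU is optimal in $S_{lin}$ for binary symmetric losses. In this example no member of $S_{lin}$ gains anything from the unlabeled data, while the true minimum tends to zero as $n_U$ grows.

## 4 Unknown Distribution Case

The minimizers behind $V_{lin}$ and $V^*$ depend on $P$. We now ask what a single estimator can achieve over many distributions. To avoid rounding, every $n_s$ is a multiple of 6 from here on.

### 4.1 Equivalence of Risk Estimation and Regression

A *learner* maps training samples from $p_0,\dots,p_k$, and possibly auxiliary randomness, to a function $\hat h$. We require joint measurability and $\mathbb E_P\int|\hat h|\,p\,dx<\infty$ for all $P\in\mathcal P$. Its risk is $\mathbb E_PV_P(\hat h)$, always computed with the original weights $w_s$. By (1), this is $W$ times a mean squared prediction error.

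A learner yields an estimator through the cyclic splitting scheme of Avramidis and Wilson (1993). Divide each sample into three equal folds, indexed modulo 3, and train $\hat h_f$ on fold $f$. The *cyclic estimator* is

$$
T=\frac13\sum_{f}\Big(\hat R^{\hat h_{f-1}}\text{ computed on fold }f\Big). \tag{3}
$$

Auxiliary randomness is drawn independently for the three folds. Averaging it out preserves the mean and cannot increase the variance.

For the converse, let $\gamma\in[0,1)$ and define

$$
\mathcal P_\gamma=\{P\in\mathcal P:\ p_i\ge\gamma p\text{ for all }i\},\qquad
\kappa_\gamma=\frac{w_0+\tau_L}{w_0+\gamma W_L}\ge1 .
$$

Note that $\mathcal P_0=\mathcal P$.

**Theorem 4 (Equivalence).**

(i) For every learner trained on $n_s/3$ points from each $p_s$, the cyclic estimator is unbiased and
$$
\operatorname{Var}_PT\le\mathbb E_PV_P(\hat h)\qquad\text{for all }P\in\mathcal P .
$$

(ii) Let $K\ge2\kappa_\gamma$ be an integer. For every unbiased estimator $T$, there is a single learner, trained on $Kn_s$ points from each $p_s$, with
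$$
\mathbb E_PV_P(\hat h)\le\operatorname{Var}_PT\qquad\text{for all }P\in\mathcal P_\gamma .
$$

Both inequalities have constant one and no remainder. We may therefore subtract any benchmark, such as $V_{lin}(P)$ or $V^*(P)$, from both sides. Bounds on excess regression risk become bounds on excess variance, in both directions.

With $\gamma=0$, part (ii) covers every distribution, and $\kappa_0=1+n_U\tau_L$. With proportional sampling and $\gamma>0$, the choice $K=\lceil2/\gamma\rceil$ works for every $n_U$. The next statement covers every distribution with a factor $K$ that does not depend on $n_U$.

**Corollary 1 (Learnability is necessary).** Under Assumption 1, let $\mathcal H$ be any nonempty class of $[0,1]$-valued functions, and let $0<\varepsilon\le1/2$. Suppose some unbiased $T$ satisfies $\operatorname{Var}_PT\le V_{\mathcal H}(P)+\varepsilon W$ for all $P$. Put $K=\lceil2\tau_L/(\varepsilon W_L)\rceil$. Then some learner with $Kn_i$ points of each class and $K\sum_sn_s$ unlabeled points satisfies

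$$
\mathbb E_PV_P(\hat h)\le V_{\mathcal H}(P)+12\varepsilon W\qquad\text{for all }P .
$$

### 4.2 Attaining the Minimum Variance

Least squares is the natural learner for (1), but it is unstable when the covariances are nearly singular. Truncation repairs this in ordinary regression (Mourtada et al., 2021). Here, truncating the prediction $c_s+h(x)$ would destroy its additive form, which we need in order to extract one function $h$ for all samples. We use the following map instead:

$$
\Phi_{\mathbf c}(t)=\text{length of }\ (-\infty,t]\cap\bigcup_{i=1}^k[-c_i,\,1-c_i].
$$

**Algorithm 1.** The input is a linear space $\mathcal H$ of measurable functions, with a fixed basis. On each fold, perform steps 1–3.

1. For $j=1,\dots,n/3$, draw $I_j$ independently with $\Pr(I_j=s)=w_s/W$. Let $X_j$ be the $j$-th point of sample $I_j$ in the fold.
2. Minimize $\sum_j(\ell_{I_j}(X_j)-c_{I_j}-h(X_j))^2$ over $h\in\mathcal H$ and $\mathbf c\in\mathbb R^{k+1}$. Let $(\tilde h,\tilde{\mathbf c})$ be the solution whose coefficient vector has least Euclidean norm.
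3. Set $\hat h=\Phi_{\tilde{\mathbf c}}\circ\tilde h$.

Return the cyclic estimator (3), denoted $T_{\mathcal H}$.

**Theorem 5 (Oracle inequality).** Under Assumption 1, let $\dim\mathcal H\le r$. Then $T_{\mathcal H}$ is unbiased, and for every $P$,

$$
\operatorname{Var}_PT_{\mathcal H}\le V_{\mathcal H}(P)+\frac{6k^2(r+k+1)}{n}\,W .
$$

There is no validation sample, no invertibility condition and no bound on the coefficients. With $\mathcal H=\operatorname{span}(\ell_1,\dots,\ell_k)$, the variance is at most $V_{lin}(P)+12k^2(2k+1)/n^2$. A growing space reaches the smaller value $V^*$.

**Corollary 2 (Efficiency at every distribution).** Under Assumption 1, enumerate the dyadic cubes of $\mathbb R^d$. Let $\mathcal H_n$ be spanned by the losses and the indicators of the first $r_n$ cubes, where $r_n\to\infty$ and $r_n/n\to0$. Then $\operatorname{Var}_PT_{\mathcal H_n}\le V_{lin}(P)+O(r_n/n^2)$ uniformly in $P$. For each fixed $P$,

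$$
\operatorname{Var}_PT_{\mathcal H_n}=V^*(P)+o(W)\qquad(n\to\infty),
$$

whatever the ratios between the sample sizes.

### 4.3 Optimality of the Remainder

For a model $\mathcal Q\subset\mathcal P$ and a benchmark $V^\circ$, define the least achievable excess variance

$$
\Delta(\mathcal Q,V^\circ)=\inf_{T\text{ unbiased}}\ \sup_{P\in\mathcal Q}\big(\operatorname{Var}_PT-V^\circ(P)\big).
$$

For $\mathcal X=[0,1]^d$ and $\beta>0$, let $\mathcal Q_\beta$ consist of the distributions whose posteriors have $\beta$-smooth versions. This means that their partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant 1. No smoothness of $p$ is required.

**Theorem 6 (Minimax excess variance).** Let $k=2$, $\theta_1=\theta_2=1/2$, $n_1=n_2=n\le n_U$ and $\mathcal X=[0,1]^d$. Take the 0-1 loss of the classifier that thresholds the first coordinate at $1/2$. Then

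$$
\begin{aligned}
&\text{(a)}\quad \Delta(\mathcal P,V_{lin})\asymp n^{-2};\\
&\text{(b)}\quad \sup_{\dim\mathcal H\le r}\Delta(\mathcal P,V_{\mathcal H})\asymp\min(r,n)\,n^{-2}\qquad(r\ge1);\\
&\text{(c)}\quad \Delta(\mathcal Q_\beta,V^*)\asymp n^{-1-2\beta/(2\beta+d)};\\
&\text{(d)}\quad \Delta(\mathcal P,V^*)\asymp n^{-1}.
\end{aligned}
$$

The constants depend only on $d$ and $\beta$. The upper bounds hold for all $k$, priors, sample sizes, classifiers and losses satisfying Assumption 1, with proportional sampling in (c). Their constants then also depend on $k$.

The lower bounds are uniform in $n_U$, so more unlabeled data cannot remove them. Part (a) shows that no single unbiased estimator has variance at most $V_{lin}$ everywhere. Part (b) shows that Theorem 5 has the best order in $r$ and $n$ for $r\le n$. Part (d) shows that the convergence in Corollary 2 cannot be uniform, in the spirit of Robins and Ritov (1997).

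## 5 Relationship between semi-supervised learning and the optimal variance

We now let $g$ vary over a class $\mathcal G$. Each classifier may have its own rewrite, selected from the training data. Control variates fitted to many integrands at once were studied by Plassier et al. (2020).

### 5.1 Selecting a rewrite for each classifier

Let $C_\nu\subset\mathcal G$ be a $\nu$-cover in the supremum norm, of size $N$. For each $g\in C_\nu$, choose a convex set $\mathcal H_g$ of functions bounded by $B\ge1$ that is compact in the supremum norm. Let $\mathcal H_g'\subset\mathcal H_g$ be a $B\tau$-cover of size at most $M$.

Write $V_g(h)$ and $\hat R^h(g)$ for the quantities of Section 3.1 computed with the losses of $g$. With $\partial_{sj}f=f(x^s_{2j})-f(x^s_{2j-1})$, an unbiased estimate of $V_g(h)$ is

$$
\hat V_g(h)=\sum_s\tau_s^2\sum_{j=1}^{n_s/2}\big(\partial_{sj}(\ell_s-h)\big)^2 .
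$$

Choose

$$
\hat h_g\in\operatorname*{argmin}_{h\in\mathcal H'_g}\hat V_g(h),\qquad
\hat g\in\operatorname*{argmin}_{g\in C_\nu}\hat R^{\hat h_g}(g).
$$

### 5.2 Generalization bound with the optimal variance

**Theorem 7 (Generalization bound).** Under Assumption 1, suppose that $l$ is $L$-Lipschitz in the prediction. Put $\sigma_*^2=\max_{g\in C_\nu}\min_{h\in\mathcal H_g}V_g(h)$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
R(\hat g)-\inf_{g\in\mathcal G}R(g)\le L\nu+\sqrt{8\sigma_*^2\ln\frac{2N}{\delta}}+44B\tau\ln\frac{8NM}{\delta}.
$$

To compare with Theorem 10 of Hirose et al., take $\mathcal H_g=\{\sum_ib_i\ell_i:|b_i|\le c_{\boldsymbol a}\}$, which is their range of coefficients. We can use $B=\max(1,kc_{\boldsymbol a})$ and $M=\lceil1/\tau\rceil^k$. The square-root term has their constant and their logarithm, and

$$
\sigma_*^2=\max_g\min_{\boldsymbol a}\operatorname{Var}\hat R^{\boldsymbol a}_{lin}(g)\le\min_{\boldsymbol a}\max_g\operatorname{Var}\hat R^{\boldsymbol a}_{lin}(g).
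$$

The right side is the variance in their bound for the best, unknown, $\boldsymbol a$, here evaluated at finite $n_U$. Selecting the rewrites affects only the last term, through a larger constant and the addition of $k\ln\lceil1/\tau\rceil$ to the logarithm. Larger sets $\mathcal H_g$ can reduce $\sigma_*^2$ further, as Theorem 3 shows.

## 6 Conclusions

We determined the minimum variance of unbiased risk estimation in distribution-free SSL, and showed that approaching it is a regression problem. This gives matching upper and lower bounds on the cost of not knowing the distribution, for linear rewrites and for smooth posteriors.

The study is theoretical and includes no experiments. The class priors are assumed known, and the lower bounds concern unbiased estimators only. We have not determined the best dependence on $k$ in Theorem 5 or the best sample-size factors in Theorem 4.

## References

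- A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic (2023). Prediction-powered inference. *Science* 382.
- A. N. Avramidis and J. R. Wilson (1993). A splitting scheme for control variates. *Operations Research Letters* 14.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. Chapelle, B. Schölkopf and A. Zien, eds. (2006). *Semi-Supervised Learning*. MIT Press.
- A. S. Dalalyan, G. K. Golubev and A. B. Tsybakov (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics* 34.
- M. C. du Plessis, G. Niu and M. Sugiyama (2014). Analysis of learning from positive and unlabeled data. *NeurIPS*.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- J. Forster and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64.
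- Y. Hirose, H. Irobe and T. Kanamori (2026). Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
- P. Mani, P. Xu, Z. Lipton and M. Oberst (2026). No free lunch: Non-asymptotic analysis of prediction-powered inference. *ICML*. arXiv:2505.20178.
- W. Mou, M. J. Wainwright and P. L. Bartlett (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy (2021). Distribution-free robust linear regression. arXiv:2102.12919.
- A. Owen and Y. Zhou (2000). Safe and effective importance sampling. *Journal of the American Statistical Association* 95.
- V. Plassier, F. Portier and J. Segers (2020). Risk bounds when learning infinitely many response functions by ordinary linear regression. arXiv:2006.09223.
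- J. Qin (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. *Annals of Statistics* 27.
- J. M. Robins and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- J. M. Robins, A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89.
- T. Sakai, M. C. du Plessis, G. Niu and M. Sugiyama (2017). Semi-supervised classification based on classification from positive and unlabeled data. *ICML*.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Z. Xu, D. Witten and A. Shojaie (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

## Appendix A: Omitted Proofs

### Proof of Theorem 1

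Define $\psi_s(x)=\sum_{j=1}^{n_s}(\mathbb E_P[T\mid x_j^s=x]-R)$. This function is centered and lies in $L^2(p_s)$. For every $f\in L^2(p_s)$,

$$
\operatorname{Cov}(T,\hat{\mathbb E}_sf)=\frac{\mathbb E_s[\psi_sf]}{n_s}=\operatorname{Cov}(\hat{\mathbb E}_s\psi_s,\hat{\mathbb E}_sf).
$$

Thus $D=T-R-\sum_s\hat{\mathbb E}_s\psi_s$ has the required orthogonality. It remains to identify the $\psi_s$.

Fix a class $i$ and a bounded $u$ with $\mathbb E_iu=0$. For small $|t|$, replacing $p_i$ by $(1+tu)p_i$ gives a member of $\mathcal P$ whose marginal is $(1+t\eta_iu)p$. Unbiasedness gives

$$
\mathbb E_P\Big[T\prod_j\big(1+tu(x^i_j)\big)\prod_j\big(1+t(\eta_iu)(x^0_j)\big)\Big]=R+t\theta_i\mathbb E_i[\ell_iu].
$$

Both sides are polynomials in $t$. Comparing linear coefficients and using $\eta_ip=\theta_ip_i$, we obtain

$$
\mathbb E_i[(\psi_i+\theta_i\psi_0-\theta_i\ell_i)u]=0 .
$$

Put $h=\psi_0$. Since $u$ was arbitrary,

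$$
\psi_s=\theta_s(\ell_s-h)+\text{const}\qquad p_s\text{-a.e.} \tag{4}
$$

for $s\ge1$. For $s=0$, (4) holds by definition. Hence $R+\sum_s\hat{\mathbb E}_s\psi_s$ and $\hat R^h$ differ by a constant. Both have mean $R$, so they are equal. ∎

### Proof of Theorem 2

Completing the square at each $x$ in (1) gives

$$
V_P(h)=\min_{\mathbf c}\int\Big\{(\boldsymbol\ell-\mathbf c)^\top\Sigma(\boldsymbol\ell-\mathbf c)+\big(h-\boldsymbol\pi^\top(\boldsymbol\ell-\mathbf c)\big)^2\Big\}\,q\,dx. \tag{5}
$$

The second term vanishes for $h=\boldsymbol\pi^\top(\boldsymbol\ell-\mathbf c)$. The first integrates to

$$
\int\boldsymbol\ell^\top\Sigma\boldsymbol\ell\,q\,dx-2\mathbf v^\top\mathbf c+\mathbf c^\top G\mathbf c .
$$

This quadratic is nonnegative. Therefore $\mathbf v$ lies in the range of $G$, and $G^+\mathbf v$ is a minimizer. So $h^*$ minimizes $V_P$, with the stated value. Expanding $V_P$ about its minimizer gives (2).

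Since $|h^*|\le\max_i|\ell_i|+\text{const}$, the estimator $\hat R^{h^*}$ is unbiased on all of $\mathcal P$. By Theorem 1, no unbiased estimator has smaller variance at $P$. ∎

### Proof of Theorem 3

Let $y^*$ be a Bayes classifier, and put $h(x)=\ell_{y^*(x)}(x)$. Then $|\ell_i-h|\le\mathbf 1\{y^*\ne i\}$ and $0\le h\le1$. Since $w_i\le\tau_L\theta_i$, we get $V_P(h)\le\tau_Le^*+1/(4n_U)$.

In the binary example, $\ell_2=1-\ell_1$. Every linear rewrite therefore uses a function $t\ell_1$, up to a constant, and

$$
V_P(t\ell_1)=\frac{e(1-e)}{4n_1}\big((1-t)^2+(1+t)^2\big)+\frac{t^2}{4n_U}.
$$

The minimum is at $t=0$ and equals $e(1-e)/(2n_1)$. The function $h$ above has $V_P(h)=e(1-e)/n_U$. ∎

### Proof of Theorem 4

**Part (i).** Let $Z_f$ be the $f$-th term in (3) minus $R$. Condition on the auxiliary randomness and on the two folds other than $f$. Then $Z_f$ has mean zero and variance $3V_P(\hat h_{f-1})$. This proves unbiasedness.

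Assume $\mathbb E_PV_P(\hat h)<\infty$, since otherwise there is nothing more to prove. The variable $Z_{f-1}$ does not involve fold $f$, so $\mathbb E[Z_fZ_{f-1}]=0$. Every pair among the three terms has this form. Thus the variance of (3) is $\frac19\cdot3\cdot3\,\mathbb E_PV_P(\hat h)$.

**Part (ii), Step 1: The learner.** Averaging $T$ over permutations within each sample preserves unbiasedness and does not increase its variance at any $P$. So assume that $T$ is symmetric within each sample.

For $x\in\mathcal X$, consider all datasets of the original size formed as follows:

- Sample $s$ consists of $x$ and a subset of $n_s-1$ of the training points from $p_s$.
- Each sample $t\ne s$ is a subset of $n_t$ of the training points from $p_t$.

Let $T_s(x)$ be the average of $T$ over these datasets. Put $\gamma_0=1$ and $\gamma_i=\gamma$, and define

$$
\hat h=\sum_s\lambda_s\Big(\ell_s-\frac{n_s}{\theta_s}T_s\Big),\qquad
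\lambda_s=\frac{\gamma_sw_s}{w_0+\gamma W_L}.
$$

The weights $\lambda_s$ sum to one, and the construction does not use $P$.

The learner is integrable. Indeed, $p_i\le p/\theta_i$. So when $x\sim p$, each dataset above has a bounded density relative to the law of the data under $(p,\dots,p)\in\mathcal P$, and $T$ is integrable under that law.

**Step 2: Hoeffding decomposition.** Fix $P\in\mathcal P_\gamma$ with $\operatorname{Var}_PT<\infty$, and take $h$ and $D$ from Theorem 1. We use the following standard fact (Hoeffding, 1948; Efron and Stein, 1981). A square-integrable function of independent observations is a sum $T=\sum_JT_{[J]}$ over subsets $J$ of the observations. The term $T_{[J]}$ depends only on the observations in $J$ and integrates to zero in each of them. Distinct terms are orthogonal.

The *type* of $J$ is $\mathbf j=(j_0,\dots,j_k)$, where $j_t$ counts its members in sample $t$. By symmetry, $T_{[J]}$ is given by a kernel $F_{\mathbf j}$ that depends only on the type. Put

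$$
\sigma_{\mathbf j}^2=\prod_t\binom{n_t}{j_t}\,\mathbb EF_{\mathbf j}^2,\qquad |\mathbf j|=\sum_tj_t .
$$

The first-order kernels are $\psi_s/n_s$, so $\operatorname{Var}_PD=\sum_{|\mathbf j|\ge2}\sigma_{\mathbf j}^2$.

Fix $s$ and a type with $j_s\ge1$ and $|\mathbf j|\ge2$. Let $\mathbf j'=\mathbf j-\mathbf e_s$, and put

$$
N_{s\mathbf j}=\prod_t\binom{n_t-\mathbf 1\{t=s\}}{j'_t},\qquad
N'_{s\mathbf j}=\prod_t\binom{Kn_t}{j'_t}.
$$

Here $N_{s\mathbf j}$ counts the sets of type $\mathbf j$ that contain the position occupied by $x$. Let $U_{s\mathbf j}(x)$ be the average of $F_{\mathbf j}(x,\cdot)$ over the $N'_{s\mathbf j}$ subsets of the training data of type $\mathbf j'$.

Insert the decomposition into $T_s$ and use (4). Almost surely, for $p_s$-almost every $x$,

$$
\ell_s(x)-\frac{n_s}{\theta_s}T_s(x)=h(x)+A_s+\xi_s(x),\qquad
\xi_s=-\frac{n_s}{\theta_s}\sum_{|\mathbf j|\ge2,\ j_s\ge1}N_{s\mathbf j}U_{s\mathbf j}. \tag{6}
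$$

The random variable $A_s$ does not depend on $x$. Every kernel in $\xi_s$ involves a training point, so $\mathbb E_P\xi_s(x)=0$ for $p_s$-almost every $x$.

**Step 3: Averaging shrinks the higher-order terms.** Let $x\sim p_s$ be independent of the training data. Kernels evaluated at $x$ and at distinct training subsets are orthogonal. Hence the $U_{s\mathbf j}$ of different types are orthogonal, and $\mathbb EU_{s\mathbf j}^2=\mathbb EF_{\mathbf j}^2/N'_{s\mathbf j}$. We also have

$$
N_{s\mathbf j}\,\mathbb EF_{\mathbf j}^2=\frac{j_s}{n_s}\sigma_{\mathbf j}^2,\qquad
\frac{N_{s\mathbf j}}{N'_{s\mathbf j}}\le K^{1-|\mathbf j|}.
$$

The inequality follows from $\binom aj/\binom bj\le(a/b)^j$ for $a\le b$. Since $w_sn_s^2/\theta_s^2=n_s$,

$$
w_s\,\mathbb E_P\!\int\xi_s^2\,p_s\,dx\le\sum_{|\mathbf j|\ge2}j_sK^{1-|\mathbf j|}\sigma_{\mathbf j}^2 .
$$

For integers $m,K\ge2$, we have $mK^{1-m}\le2/K$. Summing over $s$ therefore gives

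$$
\sum_sw_s\,\mathbb E_P\!\int\xi_s^2\,p_s\,dx\le\frac2K\operatorname{Var}_PD. \tag{7}
$$

**Step 4: The risk of the learner.** If $\lambda_s>0$, then $p_s\ge\gamma_sp$ with $\gamma_s>0$, so (6) holds $p$-almost everywhere. Thus $\hat h=h+\xi+\text{const}$, where $\xi=\sum_{s:\lambda_s>0}\lambda_s\xi_s$. Using $q\le(w_0+\tau_L)p$ and Jensen's inequality,

$$
\|\xi\|_P^2\le\int\xi^2q\,dx\le(w_0+\tau_L)\sum_{s:\lambda_s>0}\lambda_s\int\xi_s^2\,p\,dx\le\kappa_\gamma\sum_sw_s\int\xi_s^2\,p_s\,dx .
$$

Adding a constant does not change $V_P$. The term of $V_P(h+\xi)$ that is linear in $\xi$ has mean zero by Fubini's theorem. By (7) and Theorem 1,

$$
\mathbb E_PV_P(\hat h)=V_P(h)+\mathbb E_P\|\xi\|_P^2\le V_P(h)+\frac{2\kappa_\gamma}{K}\operatorname{Var}_PD\le\operatorname{Var}_PT. \qquad ∎
$$

### Proof of Corollary 1

Put $p_i'=(1-\varepsilon)p_i+\varepsilon p$. Then $P'$ has marginal $p$ and belongs to $\mathcal P_\varepsilon$. We can simulate its training samples by replacing each labeled point, independently with probability $\varepsilon$, by a fresh unlabeled point.

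Since $\kappa_\varepsilon\le\tau_L/(\varepsilon W_L)$, Theorem 4(ii) gives a learner with

$$
\mathbb EV_{P'}(\hat h)\le V_{\mathcal H}(P')+\varepsilon W .
$$

For every function $f$, we have $V_{P'}(f)\ge(1-\varepsilon)V_P(f)$. For $h\in\mathcal H$, the bound $|\ell_s-h|\le1$ gives $V_P(h)\le W$ and $V_{P'}(h)\le V_P(h)+4\varepsilon W$. Hence

$$
\mathbb EV_P(\hat h)\le\frac{V_{\mathcal H}(P)+5\varepsilon W}{1-\varepsilon}\le V_{\mathcal H}(P)+12\varepsilon W. \qquad ∎
$$

### Proof of Theorem 5

**Step 1: The map $\Phi_{\mathbf c}$.** This map is 1-Lipschitz, takes values in $[0,k]$, and has slope one on each interval $[-c_i,1-c_i]$. Put $c'_s=-\Phi_{\mathbf c}(-c_s)$. For all $s$ and $x$,

$$
\ell_s(x)-c'_s=\Phi_{\mathbf c}(\ell_s(x)-c_s)\in[0,k].
$$

For $s=0$ this holds because $\ell_0=0$. Consequently, for every real $t$,

$$
|\ell_s(x)-c'_s-\Phi_{\mathbf c}(t)|\le\min\{k,\ |\ell_s(x)-c_s-t|\}. \tag{8}
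$$

**Step 2: Leave-one-out analysis.** We follow the argument of Forster and Warmuth (2002) and Mourtada et al. (2021). Let $m=n/3$. The pairs in step 1 of the algorithm are i.i.d. copies of $(I,X)$. Take $m+1$ such pairs, and put $Y_j=\ell_{I_j}(X_j)$.

Let $H$ be the orthogonal projection onto the column space of their least-squares design. Then $0\le H_{jj}\le1$ and $\sum_jH_{jj}\le r+k+1$. Let $e=Y-HY$ be the residual vector. Let $\hat Y_j$ be the prediction at point $j$ from the least-squares fit to the other $m$ points.

If $Y_j$ is replaced by $\hat Y_j$, that fit also solves the least-squares problem on all $m+1$ points. Therefore $\hat Y_j=(HY)_j+H_{jj}(\hat Y_j-Y_j)$, which rearranges to

$$
e_j=(1-H_{jj})(Y_j-\hat Y_j).
$$

Let $\tilde e_j$ be the residual at point $j$ of the same fit after the transformation in Step 1. By (8), $|\tilde e_j|\le k$ and $(1-H_{jj})^2\tilde e_j^2\le e_j^2$. Thus

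$$
\tilde e_j^2\le e_j^2+2k^2H_{jj}.
$$

By (1) and exchangeability, $\mathbb E_PV_P(\hat h)\le W\,\mathbb E\tilde e_j^2$ for each $j$. Comparing the full fit with any fixed $(h,\mathbf c)$ gives $W\,\mathbb E\sum_je_j^2\le(m+1)V_{\mathcal H}(P)$. Averaging over $j$, we obtain

$$
\mathbb E_PV_P(\hat h)\le V_{\mathcal H}(P)+\frac{2k^2(r+k+1)}{m+1}W .
$$

The learner is bounded, so Theorem 4(i) applies. ∎

### Proof of Corollary 2

The uniform bound follows from Theorem 5. By Theorems 2 and 5, it remains to show that $(V_{\mathcal H_n}(P)-V^*(P))/W\to0$.

For a probability vector $\omega$, put $v(\omega,h)=\sum_s\omega_s\operatorname{Var}_s(\ell_s-h)$ and $v^*(\omega)=\inf_{h\in L^2(p)}v(\omega,h)$. By compactness, it suffices to treat subsequences along which $\omega=(w_s/W)_s$ converges to some $\bar\omega$.

The union of the spaces $\mathcal H_n$ is dense in $L^2(p)$. The function $v$ is continuous in both arguments, because $p_i\le p/\theta_i$. Hence $\limsup V_{\mathcal H_n}(P)/W\le v^*(\bar\omega)$. On the other hand,

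$$
\frac{V^*(P)}W=v^*(\omega)\ge\Big(\min_{s:\bar\omega_s>0}\frac{\omega_s}{\bar\omega_s}\Big)v^*(\bar\omega)\longrightarrow v^*(\bar\omega). \qquad ∎
$$

### Proof of Theorem 6

**Step 1: Upper bounds.** Parts (a), (b) and (d) follow from Theorem 5, from $W\le2/n$, and from the bound $W/4$ on the supervised variance.

For (c), apply (8) to a minimizing pair $(h,\mathbf c)$ in (1). This gives a minimizing $\mathbf c'$ with $0\le\ell_s-c_s'\le k$. Write $n_i=\theta_in_L$, so that $q=Wp$ and $n_LW\ge1$. By (5), a minimizer of $V_P$ is

$$
\frac1{n_LW}\sum_i\eta_i\,(\ell_i-c_i')+\text{const}.
$$

Partition $[0,1]^d$ into $b^d$ equal cubes. On each cube, replace $\eta_i$ by its Taylor polynomial of degree $\lceil\beta\rceil-1$. This changes the function by $O(b^{-\beta})$ uniformly.

The result lies in a fixed space of dimension $O(b^d)$, spanned by the piecewise polynomials and their products with the $\ell_i$. By (2) and Theorem 5, the excess variance is $O(W(b^{-2\beta}+b^d/n))$. Take $b=\lceil n^{1/(2\beta+d)}\rceil$.

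**Step 2: Reduction of the lower bounds.** Write $\ell_1=(1+z)/2$ and $\ell_2=(1-z)/2$, where $z=\pm1$ on the two halves of the cube. Put $w=1/(4n)$, so that $2w\le W\le6w$.

All distributions below belong to $\mathcal P_{1/2}$, and $\kappa_{1/2}\le2$. By Theorem 4(ii) with $K=4$ and by (2), any unbiased $T$ gives a learner with

$$
\mathbb E_P\|\hat h-h^*\|_P^2\le\operatorname{Var}_PT-V^*(P). \tag{9}
$$

We may assume that the right side is finite at these distributions. The learner sees $8n$ labeled points. Within each family below the marginal $p$ is fixed, so the unlabeled points add nothing to the Kullback–Leibler divergence.

We use the two-point and hypercube methods (see Tsybakov, 2009, Chapter 2). If two laws have divergence at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Since $(t-\rho)^2+(t+\rho)^2\ge2\rho^2$, every statistic $\hat t$ then satisfies

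$$
\tfrac12\mathbb E_+(\hat t-\rho)^2+\tfrac12\mathbb E_-(\hat t+\rho)^2\ge\rho^2/2. \tag{10}
$$

**Step 3: Part (a).** Let $\epsilon^2=1/(128n)$ and $\sigma=\pm1$. Put $p_s=1+m_sz$, where

$$
m_0=\tfrac14,\qquad m_1=\tfrac14+\sigma\epsilon,\qquad m_2=\tfrac14-\sigma\epsilon .
$$

Then $p_i\ge\max(1/2,p/2)$. Bounding divergence by $\chi^2$-divergence gives at most $8\epsilon^2$ per labeled point, and hence at most $1/2$ in total.

All densities and losses are functions of $z$. So $h^*$ is affine in $z$, and $V^*=V_{lin}$. With $v_s=1-m_s^2$,

$$
V_P(tz)=wv_1(\tfrac12-t)^2+wv_2(\tfrac12+t)^2+w_0v_0t^2 .
$$

The coefficient $A=\sum_sw_sv_s\le W$ of $t^2$ does not depend on $\sigma$. Since $v_1-v_2=-\sigma\epsilon$, the minimizer is $t_\sigma=-\sigma w\epsilon/(2A)$.

Put $\hat t=\int z\hat h\,dx$. Conditioning on $z$ does not increase any variance, so $\|\hat h-h^*\|_P^2\ge A(\hat t-t_\sigma)^2$. By (9) and (10), one of the two distributions has excess variance at least

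$$
\frac{w^2\epsilon^2}{8A}\ge\frac{W\epsilon^2}{288}.
$$

This proves (a). With $\mathcal H=\operatorname{span}(z)$, it also proves (b) for $r=1$.

**Step 4: A hypercube of distributions.** Fix a smooth $\varphi$ with compact support in $(0,1)^d$ such that $|\varphi|\le1$, $\int\varphi=0$ and $a:=\int\varphi^2>0$. Let $J$ be even, and divide each half of the cube into $J/2$ boxes of volume $1/J$. Let $\varphi_j$ be the copy of $\varphi$ carried to box $j$ by an affine change of variable.

For $\sigma\in\{\pm1\}^J$, set

$$
u=\epsilon\sum_j\sigma_j\varphi_j,\qquad p_1=1+u,\qquad p_2=1-u,\qquad
\epsilon^2\le\min\Big\{\frac14,\frac J{128n}\Big\}.
$$

Then $p=1$ and $p_i\ge1/2$. Changing one sign gives a total divergence of at most $8n\cdot8\epsilon^2/J\le1/2$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure. We have $\int z=\int u=\int zu=\int zu^2=0$. For $\int h=0$, direct expansion gives

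$$
V_P(h)=\frac w2-2w\langle zu,h\rangle+\|h\|_P^2,\qquad
\|h\|_P^2=W\|h\|_2^2-2w\langle u,h\rangle^2\ge\tfrac34W\|h\|_2^2 .
$$

Since $\langle u,zu\rangle=0$, the centered minimizer is $h^*=(w/W)zu$. Its coefficients along the orthonormal functions $\sqrt{J/a}\,z\varphi_j$ are $\sigma_j\rho$, where $\rho=(w/W)\epsilon\sqrt{a/J}$.

Center $\hat h$, apply Bessel's inequality, and use (10) for each coefficient with the other signs fixed. Averaging (9) over $\sigma$ gives

$$
\max_\sigma\big(\operatorname{Var}_PT-V^*(P)\big)\ge\frac34W\cdot\frac{J\rho^2}2\ge\frac{aW\epsilon^2}{96}. \tag{11}
$$

**Step 5: Parts (b)–(d).** For (b) with $r\ge2$, take $J=2\lfloor r/2\rfloor$ slabs and the largest permitted $\epsilon$. The space $\mathcal H=\operatorname{span}(z\varphi_1,\dots,z\varphi_J)$ contains every $h^*$. So $V_{\mathcal H}=V^*$ on the hypercube, and (11) proves (b). The case $r=n$ proves (d).

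For (c), let $b$ be the least even integer with $b\ge n^{1/(2\beta+d)}$. Use $J=b^d$ cubes and $\epsilon=c_0b^{-\beta}$. For a small enough $c_0\le1/12$, depending only on $\beta$, $d$ and $\varphi$, the posteriors $(1\pm u)/2$ are $\beta$-smooth. Also $\epsilon\le1/2$ and $\epsilon^2\le c_0^2J/n\le J/(128n)$. Now (11) proves (c). ∎

### Proof of Theorem 7

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose a sum of independent variables has variance $v$, and each summand is within $b$ of its mean. Then the sum exceeds its mean by more than $\sqrt{2vt}+bt/3$ with probability at most $e^{-t}$.

Put $\Lambda=\ln(8NM/\delta)>2$ and $\alpha=B\tau\sqrt\Lambda$. Let $h_g$ minimize $V_g$ over $\mathcal H_g$, and put $\mathcal E_g(h)=V_g(h)-V_g(h_g)$. By convexity of $\mathcal H_g$, we have $\|h-h_g\|_P^2\le\mathcal E_g(h)$ for $h\in\mathcal H_g$.

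**Step 1: Uniform deviations.** Fix $g\in C_\nu$ and $h\in\mathcal H'_g$. We have $|\partial_{sj}(\ell_s-h)|\le3B$, and the same holds for $h_g$. Hence each summand of $\hat V_g(h)-\hat V_g(h_g)$ is within $18B^2\tau^2$ of its mean. Its absolute value is also at most $6B\tau_s^2|\partial_{sj}(h-h_g)|$. The total variance is therefore at most $36B^2\tau^2\|h-h_g\|_P^2$.

The difference $\hat R^h(g)-\hat R^{h_g}(g)$ has mean zero and variance $\|h-h_g\|_P^2$. Its summands are within $4B\tau$ of their means.

Take a union bound over at most $4NM$ one-sided events. With probability at least $1-\delta/2$, all such $g$ and $h$ satisfy

$$
|\hat V_g(h)-\hat V_g(h_g)-\mathcal E_g(h)|\le\alpha\sqrt{72\,\mathcal E_g(h)}+6\alpha^2\le\tfrac12\mathcal E_g(h)+42\alpha^2, \tag{12}
$$

$$
|\hat R^h(g)-\hat R^{h_g}(g)|\le\sqrt{2\mathcal E_g(h)\Lambda}+\tfrac43B\tau\Lambda. \tag{13}
$$

**Step 2: The cost of selecting the rewrite.** Choose $h'\in\mathcal H'_g$ within $B\tau$ of $h_g$. On $\mathcal H_g$ we have $V_g\le9B^2W/4$. The triangle inequality then gives

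$$
\mathcal E_g(h')\le\|h'-h_g\|_P\Big(\sqrt{V_g(h')}+\sqrt{V_g(h_g)}\Big)\le3B^2W\tau\le3\alpha^2 .
$$

Since $\hat V_g(\hat h_g)\le\hat V_g(h')$, inequality (12) yields

$$
\mathcal E_g(\hat h_g)\le3\mathcal E_g(h')+168\alpha^2\le177\alpha^2 .
$$

By (13),

$$
|\hat R^{\hat h_g}(g)-\hat R^{h_g}(g)|\le21B\tau\Lambda\qquad\text{for all }g\in C_\nu. \tag{14}
$$

**Step 3: The excess risk.** Let $g^\circ$ minimize $R$ over $C_\nu$, so that $R(g^\circ)\le\inf_{\mathcal G}R+L\nu$. Put $t=\ln(2N/\delta)\le\Lambda$.

Each $\hat R^{h_g}(g)$ has variance at most $\sigma_*^2$, and its summands are within $3B\tau$ of their means. Apply Bernstein's inequality to the upper deviation for $g^\circ$ and to the lower deviation for every other $g$. With probability at least $1-\delta/2$, all $N$ deviations are at most $\sqrt{2\sigma_*^2t}+B\tau t$.

Combining this event with (14) and the definition of $\hat g$ gives

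$$
R(\hat g)-R(g^\circ)\le2\sqrt{2\sigma_*^2t}+2B\tau t+42B\tau\Lambda\le\sqrt{8\sigma_*^2t}+44B\tau\Lambda. \qquad ∎
$$
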